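# Exact conditions on stepsizes and momentum for the accelerated proximal gradient method in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wang and Xu proved that an accelerated proximal gradient (APG) method converges with finite length on coercive Kurdyka-Łojasiewicz (KL) problems, when the stepsizes stay in a compact subinterval of $(0,1/L)$ and the momentum stays below a constant less than one. We admit nonsummable stepsizes in $(0,1/L)$ and nonnegative momentum, and give an integral test on these parameters and the desingularizing function that guarantees the same conclusion. If the stepsizes are not bounded away from zero, the nonsmooth term is assumed continuous on its domain.

For every desingularizing function whose derivative is at least a multiple of $t^{-1/2}$, the test is also necessary for convergence on the corresponding class of problems. Necessity is proved for bounded momentum under a regularity condition, which is automatic if the stepsizes are bounded away from zero, or the momentum is nondecreasing or stays below a constant less than one. Under these provisos, the method converges for all KL functions exactly when one weighted mean square of the parameters is bounded.

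*2020 Mathematics Subject Classification.* 90C26, 90C30, 65K05.

*Key words and phrases.* accelerated proximal gradient method, composite nonconvex optimization, Kurdyka-Łojasiewicz property, variable stepsize, finite length.

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^N}F(x):=f(x)+g(x),\tag{1.1}$$

where $\nabla f$ is $L$-Lipschitz continuous, $g$ is proper and lower semicontinuous, and $F$ has bounded sublevel sets. Neither function need be convex.

The APG method considered here takes a proximal gradient step with stepsize $\lambda_k$, extrapolates with momentum $\beta_k$, and keeps the extrapolated point if it lowers $F$. It goes back to Yao et al. [17] and is related to the monotone method of Li and Lin [9]. Li et al. [10] obtained rates for its function values. Wang and Xu [15] proved that its iterates converge with finite length for every KL function, provided that $\inf\lambda_k>0$, $\sup\lambda_k<1/L$ and $\sup\beta_k<1$.

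Without momentum, convergence under these stepsize bounds is due to Attouch, Bolte and Svaiter [2]. Frankel, Garrigos and Peypouquet [6] admit vanishing nonsummable stepsizes if $\sup\lambda_k<1/L$ and $\sup\lambda_{k+1}/\lambda_k<\infty$, and Ochs [13] extends their framework to inertial methods. More recent work, such as [7, 16], uses line searches to dispense with the global Lipschitz constant, a direction we do not pursue. All these results give sufficient conditions.

We ask which parameters actually work. Let $\sum\lambda_k=\infty$ and put

$$T_k:=1+\beta_k+\beta_k\beta_{k+1}+\beta_k\beta_{k+1}\beta_{k+2}+\cdots\in[1,\infty].\tag{1.2}$$

We improve the theorem of [15] in two ways.

First, assume that $\inf\lambda_k>0$ or that $g$ is continuous on its domain. We prove convergence with finite length for every KL function as soon as

$$\sup_{n\ge1}\ \frac{1}{\lambda_1+\dots+\lambda_n}\sum_{k=1}^n\frac{\lambda_kT_k^2}{1-L\lambda_k}<\infty.\tag{1.3}$$

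This condition implies none of the three bounds of [15], nor the ratio condition of [6]. When the desingularizing function is known, it can be replaced by a weaker integral test (Theorem 3.2).

Second, we prove that these conditions are necessary for the respective classes of problems. Here the momentum is bounded, the regularity condition (R) of Section 3 holds, and the desingularizing function satisfies $\inf\sqrt t\,\varphi'(t)>0$. For any such parameters failing the test, we construct a continuous problem in $\mathbb R^4$ on which the iterates do not converge (Theorem 3.3). Condition (R) is automatic when $\inf\lambda_k>0$, and also for the plain proximal gradient method, whose admissible stepsizes in $(0,1/L)$ are thereby characterized. To our knowledge this joint characterization is new.

Several tools are borrowed. The weights $T_k$ come from the convex analysis of Attouch and Cabot [3], and the function $\Theta$ below from the rate estimates in [5, 6]. Lemma 2.2 uses the difference-of-convex view of the proximal step, as in [8]. Summation over dyadic blocks is a familiar device in Łojasiewicz-type arguments, and we extend functions by McShane's formula [11].

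## 2. PRELIMINARIES

Throughout, $F:\mathbb R^N\to(-\infty,\infty]$ is proper and lower semicontinuous. The letters $c,C$ denote positive constants that are independent of the running indices and may change from line to line.

### 2.1. Subdifferentials.

We write $\hat\partial F$ and $\partial F$ for the Fréchet and limiting subdifferentials [14], and $|\partial F(x)|:=\operatorname{dist}(0,\partial F(x))$. A point $x$ is critical if $0\in\partial F(x)$. Recall that $\partial F$ is closed: if $x_k\to x$, $F(x_k)\to F(x)$ and $w_k\in\partial F(x_k)$ tends to $w$, then $w\in\partial F(x)$.

The definition of $\hat\partial F$ gives the following fact.

**(S)** Let $\alpha,K>0$. If for all small $\zeta>0$ there is $x_\zeta$ with $\|x_\zeta-x\|\le K\zeta$ and $F(x_\zeta)\le F(x)-\alpha\zeta$, then $\|w\|\ge\alpha/K$ for every $w\in\hat\partial F(x)$.

### 2.2. Kurdyka-Łojasiewicz Property.

**Definition 2.1.** [2] $F$ is a *KL function* if for each $\bar x\in\operatorname{dom}\partial F$ there are $\eta,c>0$, a neighborhood $U$ of $\bar x$, and a continuous concave $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$, $\varphi\in C^1(0,\eta)$ and $\varphi'>0$, such that

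$$\varphi'(F(x)-F(\bar x))\,|\partial F(x)|\ge c\quad\text{for }x\in U\text{ with }F(\bar x)<F(x)<F(\bar x)+\eta.\tag{2.1}$$

**Definition 2.2.** Let $\Phi$ be the set of continuous concave functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$, $\varphi\in C^1(0,1]$ and $\inf_{0<t\le1}\sqrt t\,\varphi'(t)>0$. For $\varphi\in\Phi$, we say that $F$ is *of type $\varphi$ at* $\bar x\in\operatorname{dom}F$ if (2.1) holds for some $U$, $c>0$ and $\eta\le1$. It is *of type $\varphi$* if this is so at every point of $\operatorname{dom}F$.

By closedness of $\partial F$, at a noncritical point of its domain $F$ is of every type. The next lemma is a form of the uniformization in [4, Lemma 6].

**Lemma 2.1.** *Let $F$ be finite and constant on a nonempty compact set $\Omega$.*

(i) *If $F$ is a KL function, there is $\varphi\in\Phi$ such that $F$ is of type $\varphi$ at every point of $\Omega$.*

(ii) *If $F$ is of type $\varphi$ at every point of $\Omega$, then (2.1) holds for all $\bar x\in\Omega$ with common $c,\eta$ and a common neighborhood $U$ of $\Omega$.*

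*Proof.* A function $\varphi$ from Definition 2.1 becomes a member of $\Phi$ if we continue it affinely beyond $\min\{\eta,1\}/2$ and add $\sqrt t$. It still satisfies (2.1), with a smaller $\eta$. Cover $\Omega$ by finitely many open neighborhoods $U$. For (i), add the corresponding functions. For (ii), take the least of the constants. □

### 2.3. Proximal Mappings.

As usual, $\operatorname{prox}_{\lambda g}(u):=\arg\min_z\{g(z)+\|z-u\|^2/(2\lambda)\}$. For $0<\lambda<1/L$, let $h:=\|\cdot\|^2/(2\lambda)-f$ and

$$D(z,y):=h(z)-h(y)-\langle\nabla h(y),z-y\rangle .$$

Expanding the squares shows that

$$\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))=\arg\min_z\{F(z)+D(z,y)\}.\tag{2.2}$$

**Lemma 2.2.** *If $x$ belongs to the set (2.2), there is $w\in\partial F(x)$ such that*

$$F(y)-F(x)\ge\max\Big\{\frac{1-L\lambda}{2\lambda}\|x-y\|^2,\ \frac\lambda4\|w\|^2\Big\},\tag{2.3}$$

$$F(x)\le F(z)+\frac1\lambda\|z-x\|^2+\|w\|\,\|z-x\|\quad\text{for all }z.\tag{2.4}$$

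*Proof.* Since $\nabla f$ is $L$-Lipschitz,

$$\frac{1-L\lambda}{2\lambda}\|z-y\|^2\le D(z,y)\le\frac1\lambda\|z-y\|^2.$$

Thus $h$ is convex, and $\nabla h$ is $(2/\lambda)$-Lipschitz. Fermat's rule gives $w:=\nabla h(y)-\nabla h(x)\in\partial F(x)$, and [12, Theorem 2.1.5] gives $D(x,y)\ge\frac\lambda4\|w\|^2$. Comparing $x$ with $y$ in (2.2) yields $F(y)-F(x)\ge D(x,y)$, hence (2.3). Comparing $x$ with $z$ yields (2.4), because $D(z,y)-D(x,y)=D(z,x)-\langle w,z-x\rangle$. □

### 2.4. Convergence Test.

From now on,

$$0<\lambda_k<\frac1L,\qquad\Lambda_k:=\lambda_1+\dots+\lambda_k\to\infty,\qquad\beta_k\ge0.\tag{2.5}$$

If one $T_k$ is infinite, so are all later ones. For $\varphi\in\Phi$ define

$$W(t):=\sum_{k:\ \Lambda_k\le t}\frac{\lambda_kT_k^2}{1-L\lambda_k},\qquad\Theta(r):=\int_r^1\varphi'(s)^2\,ds .$$

Our test is

$$\int_0^1\sqrt{W\big(C\,\Theta(s^2)\big)}\,ds<\infty\quad\text{for every }C>0.\tag{$\mathrm T_\varphi$}$$

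To discretize it, put $a_j:=4^{-j}\varphi'(4^{-j})^2$ and $A_j:=a_0+\dots+a_j$. The definition of $\Phi$ and concavity give

$$\inf_ja_j>0,\qquad\sum_j2^{-j}\sqrt{a_j}=\sum_j4^{-j}\varphi'(4^{-j})\le\tfrac43\varphi(1).\tag{2.6}$$

We also use the elementary inequality

$$\sum_{j\ge0}2^{-j}\Big(\sum_{i\le j}S_i^2\Big)^{1/2}\le2\sum_{i\ge0}2^{-i}S_i\qquad(S_i\ge0).\tag{2.7}$$

**Lemma 2.3.**

(i) *$(\mathrm T_\varphi)$ holds if and only if $\sum_j2^{-j}\sqrt{W(CA_j)}<\infty$ for every $C>0$. In that case all $T_k$ are finite.*

(ii) *$(\mathrm T_\varphi)$ holds for every $\varphi\in\Phi$ if and only if (1.3) holds.*

*Proof.* (i) By monotonicity, the integral converges together with $\sum_j2^{-j}\sqrt{W(C\Theta(4^{-j}))}$. Since $\varphi'$ is nonincreasing, $\frac34A_{j-1}\le\Theta(4^{-j})\le3A_j$ for $j\ge1$. This proves the equivalence. The last assertion follows from $A_j\to\infty$.

(ii) Condition (1.3) says that $W(t)\le Mt$ for some $M$ and all $t$. It implies the series condition in (i), by (2.6) and (2.7).

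If (1.3) fails, choose $1\le t_1\le t_2\le\cdots$ with $W(t_i)\ge4^it_i$. Let $j_i:=i+\lceil\log_4t_i\rceil$ and

$$\varphi(t):=\sqrt t+\sum_{i\ge1}2^{-i}\big(1-\exp(-4^{j_i}t)\big).$$

The series converges uniformly and its termwise derivative converges locally uniformly on $(0,1]$, so $\varphi\in\Phi$. Moreover $a_{j_i}\ge e^{-2}4^{j_i-i}\ge t_i/9$. Therefore

$$2^{-j_i}\sqrt{W(9A_{j_i})}\ge2^{i-j_i}\sqrt{t_i}\ge\tfrac12$$

for every $i$, and $(\mathrm T_\varphi)$ fails. □

## 3. MAIN RESULTS

We study problem (1.1) under the following assumptions.

- **(A1)** $g$ is proper and lower semicontinuous, and $F$ is bounded below and has bounded sublevel sets.
- **(A2)** $f:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz continuous gradient, with $L>0$.
- **(A3)** Either $\inf_k\lambda_k>0$, or the restriction of $g$ to its domain is continuous.

**Algorithm 1** (APG with variable stepsizes and momentum). Given $y_1=x_0$, for $k=1,2,\dots$ compute

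$$x_k\in\operatorname{prox}_{\lambda_kg}(y_k-\lambda_k\nabla f(y_k)),\qquad v_k=x_k+\beta_k(x_k-x_{k-1}),$$

$$y_{k+1}=\begin{cases}v_k&\text{if }F(v_k)<F(x_k),\\ x_k&\text{otherwise.}\end{cases}$$

The result to be improved is the following.

**Theorem 3.1.** [15, Theorem 3.2] *Assume (A1), (A2), $\inf\lambda_k>0$, $\sup\lambda_k<1/L$ and $\beta_k=1/(k+1)$. Then $\{x_k\}$ is bounded, and its cluster points form a compact set of critical points on which $F$ is constant. If $F$ is a KL function, then $\{x_k\}$ converges with finite length.*

It is noted in [15] that $\sup\beta_k<1$ suffices. All these parameters satisfy (1.3), so our first theorem contains Theorem 3.1.

**Theorem 3.2.** *Assume (2.5) and (A1)–(A3), and let $\{x_k\}$ be generated by Algorithm 1. Then:*

(i) *$\{x_k\}$ is bounded;*

(ii) *its set $\Omega$ of cluster points is compact, and $F$ is constant on $\Omega$;*

(iii) *$\Omega$ contains a critical point, and consists of critical points if $\inf\lambda_k>0$.*

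*Suppose, in addition, that one of the following holds:*

(a) *for some $\varphi\in\Phi$, $F$ is of type $\varphi$ at every point of $\Omega$ and $(\mathrm T_\varphi)$ holds;*

(b) *$F$ is a KL function and (1.3) holds.*

*Then $\{x_k\}$ converges to a critical point of $F$, and $\sum_k\|x_k-x_{k-1}\|<\infty$.*

The converse uses a regularity condition on the parameters.

**(R)** There is $M>0$ such that, for all $k$,

$$T_k\le M\sum_{j:\ \Lambda_k\le\Lambda_j\le\Lambda_k+2/L}\lambda_jT_j .$$

The sum contains the term $j=k$, so (R) holds whenever $\inf\lambda_k>0$. The stepsizes in the sum add up to more than $1/L$. Hence (R) also holds, for arbitrary stepsizes, if $\{T_k\}$ is bounded or nondecreasing. This is the case if $\sup\beta_k<1$ or if $\{\beta_k\}$ is nondecreasing.

**Theorem 3.3.** *Assume (2.5), (R) and $\sup\beta_k<\infty$. Let $\varphi\in\Phi$, and suppose that $(\mathrm T_\varphi)$ fails. Then there are a convex quadratic $f$ and a continuous real-valued $g$ on $\mathbb R^4$, satisfying (A1)–(A3), and a point $x_0$, such that:*

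(i) *$F$ is of type $\varphi$, and all its critical points are global minimizers;*

(ii) *Algorithm 1 generates exactly one sequence from $x_0$, and this sequence does not converge.*

Together, the two theorems give exact criteria.

**Corollary 3.1.** *Assume (2.5), (R) and $\sup\beta_k<\infty$, and fix a row of the table. The following are equivalent:*

(i) *for all problems in the class that satisfy (A1)–(A3), in any dimension, every sequence generated by Algorithm 1 converges;*

(ii) *every such sequence converges to a critical point with finite length;*

(iii) *the condition in that row holds.*

| Class of objectives | Condition |
|---|---|
| all KL functions | (1.3), that is, $W(t)=O(t)$ |
| type $\varphi$, for a given $\varphi\in\Phi$ | $(\mathrm T_\varphi)$ |
| type $t^\theta$, for a given $\theta\in(0,\frac12)$ | $\int_1^\infty\sqrt{W(t)}\;t^{-1-1/(2-4\theta)}\,dt<\infty$ |
| type $\sqrt t$ | $\log W(t)=o(t)$ |
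| type $t^\theta$, for some $\theta\in(0,\frac12]$ | $W(t)=O(t^{1+\varepsilon})$ for every $\varepsilon>0$ |

*The implication (iii)⇒(ii) needs neither (R) nor boundedness of $\{\beta_k\}$.*

*Proof.* The first two rows follow from Theorems 3.2 and 3.3 and Lemma 2.3(ii). For $\varphi=t^\theta$ with $\theta<1/2$ we have $\Theta(s^2)\asymp s^{4\theta-2}$ as $s\to0$, and a change of variable gives the third row. For $\varphi=\sqrt t$ we have $A_j=(j+1)/4$, and Lemma 2.3(i) gives the fourth. The condition of the third row implies $W(t)=O(t^{1/(1-2\theta)})$, and it follows from any bound with a smaller exponent. This gives the last row. □

### 3.1. Proof of Theorem 3.2.

By (2.3) and the choice of $y_{k+1}$, we have $F(y_{k+1})\le F(x_k)\le F(y_k)$. So $F(x_k)$ decreases to a finite limit $F^*$, and (A1) gives (i) and the compactness of $\Omega$.

Put $r_k:=F(x_k)-F^*$ and $\delta_k:=r_{k-1}-r_k$. For $k\ge2$, Lemma 2.2 provides $w_k\in\partial F(x_k)$ with

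$$\frac{1-L\lambda_k}{\lambda_k}\|x_k-y_k\|^2\le2\delta_k,\qquad\lambda_k\|w_k\|^2\le4\delta_k.\tag{3.1}$$

Let $\bar x\in\Omega$. Lower semicontinuity gives $F(\bar x)\le F^*$, with equality if $g$ is continuous on its domain. If instead $\inf\lambda_k>0$, then $w_k\to0$ by (3.1), and (2.4) with $z=\bar x$ gives $F^*\le F(\bar x)$. This proves (ii). Since $\sum\lambda_k\|w_k\|^2<\infty$ and $\sum\lambda_k=\infty$, we always have $\liminf\|w_k\|=0$. Closedness of $\partial F$ now gives (iii).

By Lemmas 2.1(i) and 2.3(ii), hypothesis (b) implies (a). Assume (a). Since $\|y_{k+1}-x_k\|\le\beta_k\|x_k-x_{k-1}\|$, induction gives

$$\|x_k-x_{k-1}\|\le\sum_{i=1}^k\beta_i\cdots\beta_{k-1}\|x_i-y_i\|,$$

where an empty product equals $1$. Summing over $k$, we obtain

$$\sum_k\|x_k-x_{k-1}\|\le\sum_kT_k\|x_k-y_k\|.\tag{3.2}$$

All $T_k$ are finite. If some $r_k$ vanishes, (3.1) shows that the right-hand side has only finitely many nonzero terms. Assume therefore that $r_k>0$ for all $k$. By Lemma 2.1(ii), there is $k_0\ge1$ with $r_{k_0}\le1$ and $\varphi'(r_k)\|w_k\|\ge c$ for $k\ge k_0$. By (3.1),

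$$\lambda_k\le C\varphi'(r_k)^2\delta_k\qquad(k>k_0).\tag{3.3}$$

For $j\ge1$ let

$$J_j:=\{k>k_0:\ 4^{-j}<r_{k-1}\le4^{1-j}\}.$$

These sets are consecutive finite intervals of integers, possibly empty, and $\sum_{k\in J_j}\delta_k\le4^{1-j}$. Every $k\in J_j$ except the last has $r_k>4^{-j}$. Applying (3.3) to these indices, and $\lambda_k<1/L$ to the last one, we get

$$\sum_{k\in J_j}\lambda_k\le Ca_j+1/L.$$

Since $\inf a_j>0$, there is $C_1$ such that $\Lambda_k\le C_1A_j$ for all $j$ and all $k\in J_j$. The Cauchy–Schwarz inequality and (3.1) now give

$$\sum_{k\in J_j}T_k\|x_k-y_k\|\le\Big(\sum_{k\in J_j}\frac{\lambda_kT_k^2}{1-L\lambda_k}\Big)^{1/2}\Big(2\sum_{k\in J_j}\delta_k\Big)^{1/2}\le3\cdot2^{-j}\sqrt{W(C_1A_j)}.$$

This is summable in $j$ by Lemma 2.3(i). By (3.2) the sequence has finite length, and its limit is critical by (iii). □

### 3.2. Two Lemmas for the Converse.

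Throughout this subsection and the next, the hypotheses of Theorem 3.3 are in force. We may take $L=1$. Indeed, the stepsizes $L\lambda_k$ satisfy the same hypotheses with constant $1$. An example $(f,g)$ for them yields the example $(f(\sqrt L\,\cdot),g(\sqrt L\,\cdot))$ for the original stepsizes.

So let $0<\lambda_k<1$, and put $\kappa_k:=(1-\lambda_k)^{-1/2}$. We first choose the sizes of the proximal steps and the function values. We then show that every suitable path with these data is generated by the algorithm on some problem.

Given numbers $p_k>0$ with $\sum\lambda_kp_k<\infty$, write

$$d_k:=\lambda_kp_k,\qquad\tau_k:=d_1+\dots+d_k,\qquad\tau_0:=0,\qquad\tau_\infty:=\lim\tau_k .$$

Let $\Psi:[0,\infty)\to[0,\infty)$ be the continuous function that has slope $-\frac34p_k$ on $[\tau_{k-1},\tau_k]$ and vanishes on $[\tau_\infty,\infty)$. It is finite when $\{p_k\}$ is bounded. From now on $r_k:=\Psi(\tau_k)$, so that $r_{k-1}-r_k=\frac34p_kd_k$.

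**Lemma 3.1.** *There is a bounded positive sequence $\{p_k\}$ with the following properties.*

(P1) *$\tau_\infty\le1$, $r_0\le10^{-7}$, $\inf_kp_k\varphi'(r_{k-1})>0$ and $\sum_k\kappa_kT_kd_k=\infty$.*

(P2) *If $\sigma\in[\tau_{k-1},\tau_k]$ and $\ell\ge0$, then $\Psi(\sigma)-\Psi(\sigma+\ell)\le\frac9{10}p_k\ell+\frac3{40}\ell^2$.*

(P3) *If $j>k$ and $\lambda_j\ge1/2$, then $\tau_j-\tau_k\ge p_k/3$.*

*Proof.* For $n\ge1$ let $I_n:=\{k:2n-2<\Lambda_k\le2n\}$. Then $1<\sum_{k\in I_n}\lambda_k<3$. Put

$$B_n:=\sum_{k\in I_n}\lambda_k\kappa_kT_k\in[1,\infty].$$

For $k\in I_n$ we have $\kappa_kT_k\le C(B_n+B_{n+1})$. This is clear if $\lambda_k\ge1/2$, and otherwise follows from (R) and $\kappa_k\le\sqrt2$. Multiplying by $\lambda_k\kappa_kT_k$ and summing gives

$$W(2n)\le C\sum_{m\le n+1}B_m^2.\tag{3.4}$$

By Lemma 2.3(i), there is $C_0$ with $\sum_j2^{-j}\sqrt{W(C_0A_j)}=\infty$. Split the positive integers into consecutive blocks $K_0,K_1,\dots$ of sizes $n_j:=6+\lceil C_0a_j\rceil$. By (2.6), $n_j\le Ca_j$. Let $S_j:=(\sum_{n\in K_j}B_n^2)^{1/2}$. Since $n_0+\dots+n_j\ge C_0A_j+6$, (3.4) gives $W(C_0A_j)\le C\sum_{i\le j}S_i^2$. By (2.7),

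$$\sum_j2^{-j}S_j=\infty.$$

For $n\in K_j$ set

$$\tilde q_n:=2^{-j}\big(n_j^{-1/2}+B_n/S_j\big),$$

omitting the second term if $S_j=\infty$. Then

$$\sum_{n\in K_j}\tilde q_n^2\le4^{1-j},\qquad\sum_{n\in K_j}B_n\tilde q_n\ge2^{-j}S_j,\qquad\tilde q_n\ge\frac{c}{\varphi'(4^{-j})}\quad(n\in K_j).\tag{3.5}$$

Also $\sum_n\tilde q_n\le\sum_j2^{1-j}\sqrt{n_j}<\infty$, by the Cauchy–Schwarz inequality and (2.6).

For a small $\varepsilon>0$ define

$$q_n:=\varepsilon\sup_m\,(5/6)^{|n-m|}\tilde q_m,\qquad p_k:=q_n\quad(k\in I_n).$$

Then $q_n\ge\varepsilon\tilde q_n$, $\frac56\le q_{n+1}/q_n\le\frac65$ and $\sum q_n\le C\varepsilon$. Each block has at least six elements, and $(5/6)^{12}<1/8$. Hence, for $n\in K_j$,

$$\sum_{i\ge n}q_i^2\le C\varepsilon^2\sum_m(5/6)^{2(n-m)_+}\tilde q_m^2\le C\varepsilon^2\Big(\sum_{l\ge j}4^{-l}+\sum_{l<j}8^{l+1-j}4^{-l}\Big)\le C\varepsilon^24^{-j}.$$

We can therefore fix $\varepsilon$ so that $\tau_\infty\le1$ and $r_{k-1}\le10^{-7}4^{-j}$ whenever $k\in I_n$ and $n\in K_j$. Now (P1) follows from (3.5), the monotonicity of $\varphi'$, and the identity $\sum_k\kappa_kT_kd_k=\sum_nB_nq_n$.

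Let $k\in I_n$ and $j\in I_m$ with $j\ge k$. If $m\le n+1$, then $p_j\le\frac65p_k$. If $m>n+1$, then

$$p_j\le q_{n+1}+\frac15\sum_{i=n+1}^{m-1}q_i\le\frac65p_k+\frac15(\tau_{j-1}-\tau_k).$$

Thus $-\Psi'(\tau)\le\frac9{10}p_k+\frac3{20}(\tau-\sigma)$ for almost all $\tau\ge\sigma$, and integration gives (P2).

Finally let $j>k$ and $\lambda_j\ge1/2$. If $m\le n+1$, then $d_j\ge\frac5{12}p_k$. Otherwise $\tau_j-\tau_k\ge q_{n+1}\ge\frac56p_k$. This proves (P3). □

Fix such a sequence. Consider bounded sequences $\{x_k\}_{k\ge0}$ and $\{y_k\}_{k\ge1}$ in $\mathbb R^3$ with $y_1=x_0$ and $y_{k+1}\in\{x_k,v_k\}$, where $v_k=x_k+\beta_k(x_k-x_{k-1})$. Their *nodes* are the $x_k$ and those $y_k$ that differ from $x_{k-1}$. We identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}\subset\mathbb R^4$. Given an orthogonal projection $\Pi$ of $\mathbb R^4$ onto a subspace of $\mathbb R^3$, put

$$f(z):=\tfrac12\|\Pi z\|^2,\qquad D_k(z):=\frac{\|z-y_k\|^2}{2\lambda_k}-\frac12\|\Pi(z-y_k)\|^2.$$

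Thus $D_k$ is the function $D(\cdot,y_k)$ of (2.2) for the stepsize $\lambda_k$.

**Lemma 3.2.** *Suppose that each node $P$ carries a level $\sigma_P$, with*

$$\sigma_{x_k}=\tau_k,\qquad\tau_{k-1}<\sigma_{y_k}\le\tau_{k-1}+d_k/10,$$

*and a 1-Lipschitz curve $\gamma_P:[0,\infty)\to\mathbb R^3$ starting at $P$. Assume that, for every $k\ge1$:*

(C1) *$D_k(x_k)\le\frac{11}{20}p_kd_k$.*

(C2) *If $\sigma_P\ge\tau_k$, $\zeta\ge0$ and $\ell:=\sigma_P+\zeta-\tau_k$, then*

$$D_k(\gamma_P(\zeta))-D_k(x_k)\ge\min\big\{2r_k,\ \tfrac9{10}p_k\ell+\tfrac1{10}\ell^2\big\}.$$

(C3) *If $y_{k+1}\ne v_k$, then $v_k$ is not in the closure of the set of nodes.*

*Then there is a continuous coercive $F:\mathbb R^4\to[0,\infty)$ of type $\varphi$, whose critical points are its zeros, such that Algorithm 1 for $f$ and $g:=F-f$ generates from $x_0$ the given sequences and no others.*

*Proof.* Let $\mathcal G\subset\mathbb R^4\times[0,r_0]$ be the closure of the set of pairs

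$$(Y,\rho)=\big((\gamma_P(\zeta),3\zeta),\ \Psi(\sigma_P+\zeta)\big),\qquad P\text{ a node},\quad0\le\zeta\le\tau_\infty-\sigma_P.\tag{3.6}$$

This set is compact. The levels increase to $\tau_\infty$, so any pair added by the closure has $\rho=0$, and its $Y$ is a limit of nodes whose levels tend to $\tau_\infty$.

*Step 1.* We claim that

$$\rho+D_k(Y)>r_k+D_k(x_k)\quad\text{for all }(Y,\rho)\in\mathcal G\setminus\{(x_k,r_k)\}.\tag{3.7}$$

For a pair (3.6) we have $D_k(Y)=D_k(\gamma_P(\zeta))+9\zeta^2/(2\lambda_k)$.

If $\sigma_P\ge\tau_k$, then $\ell>0$, and (P2) gives

$$r_k-\rho\le\min\{r_k,\tfrac9{10}p_k\ell+\tfrac3{40}\ell^2\}.$$

So (C2) implies (3.7). The same argument covers the added pairs, after passing to the limit in (C2), with $\ell=\tau_\infty-\tau_k$.

If $\sigma_P<\tau_k$, then $\sigma_P\le\sigma:=\tau_{k-1}+d_k/10$, and $\Psi(\sigma)=r_k+\frac{27}{40}p_kd_k$. Using $\rho\ge\Psi(\sigma+\zeta)$, (P2) and $\lambda_k<1$, we find

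$$\rho+D_k(Y)\ge r_k+\frac{27}{40}p_kd_k-p_k\zeta+\frac{4\zeta^2}{\lambda_k}\ge r_k+\Big(\frac{27}{40}-\frac1{16}\Big)p_kd_k.$$

By (C1), this proves (3.7).

*Step 2. Definition of $F$.* Let $Z$ be the projection of $\mathcal G$ to $\mathbb R^4$. Since $D_k$ is a positive definite quadratic in $z-y_k$, the function $\tilde D_k:=\min\{D_k,r_{k-1}\}$ has a Lipschitz constant $M_k$.

The points of $Z\cap\mathbb R^3$ lie in the closure of the set of nodes. By (C3), we may therefore enlarge $M_k$ so that $M_k\operatorname{dist}(v_k,Z)\ge r_{k-1}$ whenever $y_{k+1}\ne v_k$. Define

$$\omega(s):=s+\sup_{k\ge1}\min\{M_ks,r_{k-1}\},\qquad F(X):=\min_{(Y,\rho)\in\mathcal G}\{\rho+\omega(\|X-Y\|)\}.$$

The function $\omega$ is increasing and subadditive. Since $r_k\to0$, it tends to $0$ as $s\to0$, and so is continuous. Hence $F$ is continuous. Also $F\ge\operatorname{dist}(\cdot,Z)$, and $F(Y)\le\rho$ for $(Y,\rho)\in\mathcal G$. In particular $F$ is coercive and $\min F=0$.

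*Step 3. The iterates.* Given $X$, take a minimizing pair $(Y,\rho)$ and put $s:=\|X-Y\|$. Since $0\le\tilde D_k\le r_{k-1}$, we have $\omega(s)\ge s+|\tilde D_k(X)-\tilde D_k(Y)|$. Moreover $r_{k-1}>r_k+D_k(x_k)$ by (C1). Using (3.7), we obtain

$$F(X)+D_k(X)\ge s+\min\{\rho+D_k(Y),\ r_{k-1}\}\ge r_k+D_k(x_k).$$

Equality throughout forces $X=Y=x_k$. As $F(x_k)\le r_k$, it follows that $F(x_k)=r_k$ and that $x_k$ is the only point of the set (2.2).

If $y_{k+1}=v_k\ne x_k$, then $F(v_k)\le\Psi(\sigma_{y_{k+1}})<r_k$. If $y_{k+1}=x_k\ne v_k$, then $F(v_k)\ge\omega(\operatorname{dist}(v_k,Z))>r_k$. If $v_k=x_k$, there is no choice to make. In each case the algorithm selects the given $y_{k+1}$.

*Step 4. The KL inequality.* Let $F(X)>0$ and $w\in\hat\partial F(X)$, and take a minimizing pair $(Y,\rho)$.

If $Y\ne X$, moving from $X$ towards $Y$ decreases $F$ at rate at least $1$, because $\omega(s)-s$ is nondecreasing. By (S), $\|w\|\ge1$.

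If $Y=X$, then $\rho=F(X)>0$. The pair then has the form (3.6), with $\sigma_P+\zeta\in[\tau_{j-1},\tau_j)$ for some $j$. Increasing $\zeta$ moves $Y$ at speed at most $4$ and decreases $\rho$ at rate $\frac34p_j$. By (S), (P1) and $F(X)\le r_{j-1}$,

$$\|w\|\ge\tfrac3{16}p_j\ge c/\varphi'(F(X)).$$

In both cases $\|w\|\ge c/\varphi'(\min\{F(X),1\})$ for a suitable $c>0$. The right-hand side is continuous on $\{F>0\}$, so the bound extends to $w\in\partial F(X)$. Hence no point with $F>0$ is critical, and (2.1) holds at every zero of $F$. □

### 3.3. Proof of Theorem 3.3.

It remains to construct a nonconvergent sequence to which Lemma 3.2 applies. We shall select certain indices, called *stops*, at which the extrapolation is discarded. The index $0$ is a stop. The stops determine numbers

$$b_1:=0,\qquad s_k:=b_k+d_k,\qquad b_{k+1}:=\begin{cases}0&\text{if }k\text{ is a stop},\\ \beta_ks_k&\text{otherwise,}\end{cases}$$

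and times $t_0:=0$, $t_k:=s_1+\dots+s_k$.

In both constructions below, $y_k$ is a node exactly when $b_k>0$. We then give it the level $\tau_{k-1}+\min\{b_k,d_k/10\}$ and the time $t_k-d_k=t_{k-1}+b_k$. The node $x_k$ has time $t_k$. Write $t_P$ for the time of a node $P$. In the situation of (C2),

$$\ell':=t_P+\zeta-t_k\ge\ell.$$

So it suffices to verify (C2) with $\ell'$ in place of $\ell$.

**Case 1: $\sum T_kd_k=\infty$.** Take $\Pi=0$. The numbers $G_k:=-2-\log(200\sqrt{r_{k-1}})$ are positive by (P1), and increase to infinity. We choose the stops inductively. Let $m$ be the last stop before $k$, and declare $k$ a stop unless

$$b_{m+1}+\dots+b_k+\beta_ks_k\le1\quad\text{and}\quad b_1+\dots+b_k+\beta_ks_k\le G_k.\tag{3.8}$$

Since $\tau_\infty\le1$, this rule ensures that

$$t_k-t_m\le2,\qquad t_k\le G_k+1.\tag{3.9}$$

We claim that $t_k\to\infty$. Otherwise $\sum b_k<\infty$ and, since $\{\beta_k\}$ is bounded, $\beta_ks_k\to0$. Then (3.8) holds whenever $k>m$ and $m$ is large, so there is a last stop $m$. But then

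$$\sum_{k>m}s_k=\sum_{k>m}T_kd_k=\infty,$$

a contradiction. By (3.9), there are infinitely many stops.

We now define a polygonal helix $\gamma:[0,\infty)\to\mathbb R^3$ of unit speed, with $\gamma(0)=(100,0,0)$. For consecutive stops $m<m'$, the curve is affine on $[t_m,t_{m'}]$. There its third coordinate increases at speed $e^{-t_m}/100$, while its first two coordinates run counterclockwise along a full chord of the circle of radius $100$ about the origin.

The edges have length at most $2$, so the vertical speed at time $t$ lies between $e^{-t}/100$ and $e^{2-t}/100$. Thus $\gamma$ is injective and bounded. Put

$$x_k:=\gamma(t_k),\qquad y_k:=\gamma(t_k-d_k),\qquad\gamma_P(\zeta):=\gamma(t_P+\zeta).$$

Then $y_{k+1}=x_k$ at stops and $y_{k+1}=v_k$ otherwise. The points $x_m$, with $m$ a stop, wind around the vertical axis infinitely often in steps of length at most $2$. Hence $\{x_k\}$ does not converge.

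Condition (C1) holds because $D_k(x_k)=\frac12p_kd_k$. If $y_{k+1}\ne v_k$, then $k$ is a stop, and $v_k$ lies on the continuation of an edge beyond its endpoint. It is therefore outside the closed solid cylinder of radius $100$, which contains all nodes. This is (C3).

To prove (C2), first let $\ell'\le1$. The edge containing $\gamma([t_{k-1},t_k])$ and the edges traversed during $[t_k,t_k+1]$ have total length at most $5$. Their chords subtend a total angle of at most $0.1$, and each edge is inclined by at most $0.02$. So each of them makes an angle of at most $0.14$ with $e_k:=(x_k-y_k)/d_k$. For $z:=\gamma(t_k+\ell')$ this gives $\langle e_k,z-x_k\rangle\ge\frac9{10}\ell'$, and therefore

$$D_k(z)-D_k(x_k)=p_k\langle e_k,z-x_k\rangle+\frac{\|z-x_k\|^2}{2\lambda_k}\ge\frac9{10}p_k\ell'+\frac25\ell'^2.$$

If $\ell'>1$, comparing third coordinates and using (3.9) gives

$$\|z-y_k\|\ge e^{-t_k-1}/100\ge2\sqrt{r_{k-1}}.$$

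Hence $D_k(z)\ge2r_{k-1}\ge2r_k+D_k(x_k)$. This proves (C2).

**Case 2: $\sum T_kd_k<\infty$.** Let $\Pi$ be the projection onto the first axis. With superscripts denoting coordinates, and for $z$ and $y_k$ in the plane $z^3=0$,

$$D_k(z)=\frac{(z^1-y_k^1)^2}{2\lambda_k\kappa_k^2}+\frac{(z^2-y_k^2)^2}{2\lambda_k}.\tag{3.10}$$

Let $H:=\{k:\lambda_k\ge1/2\}$. Put $c_k:=\kappa_kd_k/5$ for $k\in H$, and $c_k:=0$ otherwise. Since $\kappa_k\le\sqrt2$ outside $H$, (P1) gives $\sum T_kc_k=\infty$. All terms of this series are finite, so $H$ is infinite.

We choose the stops together with numbers $u_k$, starting from $u_0:=-1$. Let $m$ be a stop with $|u_m|=1$, and for $k>m$ put

$$\alpha_k:=\sum_{i=m+1}^k\beta_i\cdots\beta_{k-1}c_i.$$

Then $\sum_{k>m}\alpha_k=\sum_{i>m}T_ic_i=\infty$. Choose as the next stop an index $m'\in H$, $m'>m$, with $\Sigma:=\alpha_{m+1}+\dots+\alpha_{m'}\ge2$, and set

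$$u_k:=u_{k-1}-2u_m\alpha_k/\Sigma\qquad(m<k\le m').$$

Thus $u_{m'}=-u_m$. Define

$$x_k:=(u_k,t_k,0),\qquad\gamma_P(\zeta):=P+(0,\zeta,0),$$

with $y_{k+1}:=x_k$ at stops and $y_{k+1}:=v_k$ otherwise.

For $m<k\le m'$ we have $x_k-y_k=(-2u_mc_k/\Sigma,\ d_k,\ 0)$. The first coordinates of $x_m,y_{m+1},x_{m+1},\dots,y_{m'},x_{m'}$ move monotonically from $u_m$ to $-u_m$. Also $t_k\le\sum_iT_id_i$. So the sequences are bounded, and $\{x_k\}$ does not converge.

At $z=x_k$, the first term of (3.10) is at most $\frac1{50}p_kd_k$ and the second equals $\frac12p_kd_k$. This gives (C1). If $y_{k+1}\ne v_k$, then $k$ is a stop in $H$ and $\beta_k>0$. Since $\alpha_k\ge c_k>0$, we get $|v_k^1|>1$, which gives (C3).

For (C2), let $m<k\le m'$. The second term of (3.10) contributes

$$p_k\ell'+\frac{\ell'^2}{2\lambda_k}\ge p_k\ell'+\frac12\ell'^2$$

to $D_k(\gamma_P(\zeta))-D_k(x_k)$. Let $\Delta$ be the contribution of the first term, and let $j$ be the first element of $H$ after $m'$. All nodes with times in $[t_{m'},t_j)$ have first coordinate $u_{m'}$. Hence, if $t_k\le t_P<t_j$, then $u_k$ lies between $y_k^1$ and $P^1$, and $\Delta\ge0$.

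If $t_P\ge t_j$, then (P3) gives $\ell'\ge\tau_j-\tau_k\ge p_k/3$, and so

$$\Delta\ge-\tfrac1{50}p_kd_k\ge-\tfrac1{50}p_k^2\ge-\tfrac1{10}p_k\ell'.$$

This proves (C2).

In either case, Lemma 3.2 supplies the required problem. □

### 3.4. Examples and Remarks.

**Example 3.1** (no momentum). For $\beta_k\equiv0$, condition (R) is automatic. Under (2.5), the proximal gradient method therefore converges on all KL problems satisfying (A1)–(A3) if and only if

$$\sum_{k\le n}\frac{\lambda_k}{1-L\lambda_k}=O\Big(\sum_{k\le n}\lambda_k\Big).$$

Every nonsummable sequence with $\sup\lambda_k<1/L$ qualifies, however irregular. So does the sequence with $L\lambda_k=1-1/k$ for $k=2,4,8,\dots$ and $L\lambda_k=1/2$ otherwise, although $\limsup\lambda_k=1/L$. In contrast, $L\lambda_k=k/(k+1)$ gives $W(t)\asymp t^2$. For $\theta\le1/2$, these stepsizes work on the class of type $t^\theta$ exactly when $\theta>1/4$.

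**Example 3.2** (bursts of full momentum). Let the stepsizes be as in Theorem 3.1. Take $\beta_k=1$ for $2^n\le k<2^n+m_n$, where $n\ge1$ and $1\le m_n\le2^{n-1}$, and $\beta_k=0$ otherwise. The $n$th burst contributes an amount of order $m_n^3$ to $\sum T_k^2$. Hence the conclusion of Theorem 3.1 holds for all KL functions if and only if $m_n=O(2^{n/3})$.

**Example 3.3** (vanishing stepsizes and growing momentum). Let $\lambda_k\asymp k^{-\alpha}$ with $0\le\alpha<1$ and $\sup\lambda_k<1/L$, and let $\beta_k=1-k^{-q}$ with $0<q<1$. Then $T_k\asymp k^q$, so $W(t)\asymp t^{1+2q/(1-\alpha)}$. For $\theta\le1/2$, the method works on the class of type $t^\theta$ exactly when

$$\theta>\frac{q}{1-\alpha+2q}.$$

**Remark 3.1.** A proper lower semicontinuous semialgebraic function satisfies (2.1) at each point with a power function $\varphi$ [1, Section 4.3]. By compactness, one exponent $\theta\le1/2$ serves for all of $\Omega$. So, under (2.5) and (A1)–(A3), the last condition in Corollary 3.1 suffices for every semialgebraic objective. For instance, with stepsizes as in Theorem 3.1, the choice $\beta_k=1-1/\log(k+2)$ gives $W(t)\asymp t\log^2t$. It works for all such semialgebraic problems, but not for all KL functions.

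**Remark 3.2.** The assumption $\sum\lambda_k=\infty$ is necessary for criticality of the limit, whatever the momentum. Let $g$ be the indicator of the unit circle, $f(x)=\varepsilon x^1$ and $x_0=(0,1)$. Each $v_k\ne x_k$ lies off the circle, so $y_{k+1}=x_k$ and $\|x_k-x_{k-1}\|\le2\varepsilon\lambda_k$. If $2\varepsilon\sum\lambda_k<1$, the limit is neither of the critical points $(\pm1,0)$.

**Remark 3.3.** The necessity statements concern the classes in Corollary 3.1. We do not claim them for convex, smooth or semialgebraic problems. For unbounded momentum, or parameters violating (R), we have proved only sufficiency.
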